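# The Unfairness of Projecting Differentially Private Counts: An Asymptotically Exact Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy counts are often projected onto the non-negative vectors with a prescribed total before they are released. Zhu, Fioretto and Van Hentenryck (2022) bounded the resulting unfairness, defined as the gap between the largest and the smallest bias. Each of their two bounds can miss this gap by an unbounded factor. This paper gives a formula, computed from one scalar equation, that is within an absolute constant factor of the unfairness on every dataset, under Laplace or Gaussian noise. Its relative error tends to zero with the number of counts, uniformly over all datasets and noise scales. The paper also determines the worst-case unfairness of projection and shows that no feasible post-processing has a smaller leading constant. For Laplace noise, this last result assumes that the total is not extremely large.

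## 1 Introduction

A statistical agency that protects counts with differential privacy usually wants the published values to be non-negative and to agree with a public total. Euclidean projection restores both properties, but it favors small counts over large ones. Zhu et al. (2022) measured this effect by the spread $\alpha$ of the biases, and their main theorem bounds $\alpha$ from both sides.

Those bounds coincide when all counts are equal, in which case $\alpha=0$. Elsewhere they can be far apart. For a sparse table with $n$ cells and unit Laplace noise, they place $\alpha$ between a constant and a multiple of $n$, while its true value is about $\ln n$. This paper closes the gap and makes two contributions.

1. It determines $\alpha$ **on every dataset**, up to an absolute constant factor for all $n\ge2$ and up to a factor $1+O(1/\ln n)$ as $n$ grows. When a fixed fraction of the counts are at least the noise scale, the factor improves to $1+O(\ln^2 n/n)$.
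2. It compares projection with **every feasible post-processing**. At unit noise scale and for a total $C$, the smallest achievable worst-case unfairness is asymptotic to $\min\{C,\sqrt{2\ln n}\}$ for Gaussian noise. It is asymptotic to $\min\{C,\ln n\}$ for Laplace noise, provided $\ln C\le n^{o(1)}$. Projection attains both values.

Sections 6 and 7 state these results. Complete proofs are in the Appendix.

## 2 Related Work

The closest work is Theorem 1 of Zhu et al. (2022), restated in Section 4. Earlier, Zhu et al. (2021) showed that projection onto linear equalities is unbiased, and they bounded from above the bias caused by non-negativity. McGlinchey and Mason (2021) proved that every non-negative post-processing of a scalar Laplace mechanism is biased. Work on debiasing, such as Hillebrand et al. (2026), constructs unbiased estimators without requiring feasible outputs.

Abowd et al. (2021) showed that non-negative counts with an accurate total have optimal worst-case root mean squared error of order $\ln n$ under pure privacy and $\sqrt{\ln n}$ under concentrated privacy. Their upper bounds use projection. Balcer and Vadhan (2018) proved related lower bounds. These orders of growth are therefore known for the error, but a lower bound on the error does not give one on the bias. Section 7 borrows from this line of work the device of raising an empty cell whose expected output is small.

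Leave-one-out arguments and deterministic fixed-point equations are standard in high-dimensional statistics; see El Karoui et al. (2013). *The task here is to control a relative error on all datasets, including those where the unfairness is exponentially small and those where few released counts are positive.*

## 3 Preliminaries: Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$ for all neighboring datasets $x,x'$ and all events $O$. The Laplace and Gaussian mechanisms achieve this by adding independent noise of a suitable scale to each count. Post-processing preserves the guarantee (Dwork and Roth, 2014).

Multiplying the data and the noise by a constant multiplies all biases by that constant. The paper therefore measures counts in units of the noise scale. The noise variables $\eta_1,\dots,\eta_n$ are independent, with density $f(t)\propto e^{-|t|^\beta/\beta}$ and the following parameters.

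| Noise | $\beta$ | Variance $v$ | $\ell=(\beta\ln n)^{1/\beta}$ |
|---|---|---|---|
| Laplace | 1 | 2 | $\ln n$ |
| Gaussian | 2 | 1 | $\sqrt{2\ln n}$ |

Let $\bar\eta$ be their average, let $\nu_i=\eta_i-\bar\eta$, and write $t_+=\max\{t,0\}$. Define
$$Q(t)=\Pr(\eta_1>t),\quad G(t)=\mathbb E(\eta_1-t)_+,\quad Q_n(t)=\Pr(\nu_1>t),\quad G_n(t)=\mathbb E(\nu_1-t)_+ .$$
Throughout, $K$ and $c$ denote positive absolute constants whose values may change from line to line.

## 4 Settings and Goals

The true data are real numbers $0\le x_1\le\dots\le x_n$, with $n\ge2$, public total $C>0$ and range $d=x_n-x_1$. The noisy data are $y=x+\eta$. The release $\pi(y)$ is the Euclidean projection of $y$ onto
$$\mathcal K=\Big\{u\in\mathbb R^n : u\ge0,\ \sum_i u_i=C\Big\}.$$

**Definition 1.** The bias of entity $i$ is $\mathcal B_i=\mathbb E\,\pi(y)_i-x_i$. The *unfairness* is $\alpha=\max_i\mathcal B_i-\min_i\mathcal B_i$.

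In this notation, Theorem 1 of Zhu et al. (2022) and its proof state that $\alpha=\mathcal B_1-\mathcal B_n$ and
$$L\le\alpha\le U,\qquad L=G_n(x_1)-G_n(x_n),\qquad U=\min\Big\{d,\ L+\sum_iG_n(x_i)\Big\}. \tag{1}$$
The goal is to replace this interval by a single value with a small relative error. Since $\alpha=0$ when $d=0$, assume $d>0$ unless a supremum over all datasets is taken.

## 5 Motivating Examples

The following instances are verified in Appendix A.3.

**Example 1 (Sparse data).** For $x=(0,\dots,0,n)$, one has $L\le1$ and $U\ge cn$, whereas $\alpha=(1+o(1))\ell$. Both $\alpha/L$ and $U/\alpha$ tend to infinity.

**Example 2 (Nearly equal counts).** Fix $n$, let $x_1\to\infty$, and take $d=G_n(x_1)$. Then $U/\alpha\to\infty$. Thus no function of $n$ bounds the loss in the upper bound.

## 6 Unfairness in Data Release

The projection subtracts a common threshold and clips at zero (Zhu et al., 2022, Lemma 2):
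$$\pi(y)_i=(y_i-\tau)_+,\qquad\text{where}\quad\sum_j(y_j-\tau)_+=C .$$
The analysis replaces the random threshold $\tau$ by the solution of the averaged equation. Let
$$\mu(t)=\mathbb E\sum_j(y_j-t)_+=\sum_jG(t-x_j),\qquad q(t)=-\mu'(t)=\sum_jQ(t-x_j).$$
The function $\mu$ is continuous and decreases strictly to $0$, and $\mu(0)>C$.

**Definition 2.** The *deterministic threshold* $\theta>0$ is the unique solution of $\mu(\theta)=C$. The *effective support* $k=q(\theta)$ is the expected number of noisy counts above $\theta$.

Clipping the noisy counts at a fixed threshold $t$ gives the bias gap
$$W(t)=G(x_1-t)-G(x_n-t)=\int_{x_1}^{x_n}Q(u-t)\,du .$$
The first lemma expresses $\alpha$ through $W$ without subtracting two biases, which is what makes relative estimates possible.

**Lemma 1.** *Let $\rho$ solve $\sum_{j\ge2}(y_j-\rho)_+=C$, and let $N=\#\{j\ge2:y_j>\rho\}\ge1$. Then*
$$L\le \mathbb E\,W(\rho)\le\alpha\le\mathbb E\Big[\Big(1+\frac1N\Big)W(\rho)\Big]\le 2\,\mathbb E\,W(\rho).$$

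The second lemma is an additive estimate with explicit constants.

**Lemma 2.** *For every $r>0$,*
$$|\alpha-W(\theta)|\le r+\frac{v}{C-\mu(\theta+r)}+\frac{v}{\mu(\theta-r)-C}.$$

The main result says that the lower bound in (1) becomes asymptotically exact once its arguments are shifted by $\theta$.

**Theorem 1.** *Let*
$$A=G_n(x_1-\theta)-G_n(x_n-\theta)=\int_{x_1}^{x_n}Q_n(u-\theta)\,du .$$
*There is an absolute constant $K$ such that, for Laplace and Gaussian noise, every $n\ge2$ and every dataset with $d>0$,*
$$\frac AK\le\alpha\le KA\qquad\text{and}\qquad\Big|\frac\alpha A-1\Big|\le K\min\Big\{\frac1{\ln n},\ \frac{\ln^2n}{k}\Big\}.$$

*Proof sketch.* If all counts are large, outcomes with two clipped entries are negligible even compared with $L$. Otherwise, if $k\ge\ln^3n$, then $\rho$ concentrates around $\theta$, and Lemma 1 can be expanded to second order. If $k<\ln^3 n$, then $\theta\ge0.9\ell$. In that case either all counts are well below $\theta$, so that $\alpha$ and $A$ are both close to $d$, or $A$ has order $\ell$ and Lemma 2 suffices. The full proof is in Appendix A.3. ∎

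The threshold $\theta$ can be found by bisection. For Gaussian noise, $Q_n(t)=Q(t\sqrt{n/(n-1)})$, so $A$ is then explicit. If a fixed fraction of the counts are at least $1$, inequality (9) in the Appendix shows that $\theta$ is bounded. Then $k\ge nQ(\theta)$ has order $n$, and the relative error is $O(\ln^2n/n)$. The next example shows that this rate is optimal for $A$ up to the logarithms.

**Example 3 (Large counts).** Fix $n$ and let $x_1,d\to\infty$. Then $k\to n$ and $\liminf\alpha/A\ge n/(n-1)$.

Lemma 2 supplies numerical guarantees for individual datasets.

**Example 4 (A half-empty table).** Take Gaussian noise and $n=10^4$, with half the counts equal to $0$ and half equal to $10^4$. Then $\theta\approx0.2760$, $k\approx6956$ and $W(\theta)\approx0.5521$. For $r=0.017$, both denominators in Lemma 2 exceed $117.9$, so
$$0.518\le\alpha\le0.587 .$$
The bounds in (1) are $L\approx0.399$ and $U\approx1995$.

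## 7 Generalizations

It is natural to ask whether another post-processing could be fairer. For a measurable map $\phi:\mathbb R^n\to\mathcal K$, let $\alpha^*(\phi)$ be the supremum over $x\in\mathcal K$ of the unfairness in Definition 1, with $\phi$ in place of $\pi$. The map may depend on $C$ and on the noise law. Randomized maps are covered too, since averaging over their randomness preserves feasibility and bias.

**Theorem 2.**

*(a) For all $n\ge 2$ and $C>0$, $\alpha^*(\pi)\le\min\{C,\ell+\frac12\}$.*

*(b) For every $\gamma\in(0,1)$ there is an $n_\gamma$ such that, for all $n\ge n_\gamma$, all $C>0$ and all $\phi$,*
$$\alpha^*(\phi)\ge(1-\gamma)^3\min\{C,\ell\},$$
*provided, in the Laplace case, that $\ln C\le n^{\gamma/4}$. Without this proviso, the Laplace bound holds with $\ell/2$ in place of $\ell$.*

Part (b) makes no assumption on the variance of $\phi$. Accepting a larger variance therefore cannot remove the worst-case disparity.

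## 8 Discussion and Conclusion

One deterministic threshold determines the unfairness of projection up to a constant factor in every dimension, and asymptotically exactly as the dimension grows. In the worst case, this unfairness is forced by the feasibility constraints themselves. This supports the recommendation of Zhu et al. (2022) to make the unprocessed noisy counts available.

The constant in Theorem 1 is not optimized, so Lemma 2, combined with (1), is the appropriate tool for numerical guarantees. For Laplace noise and totals beyond the range in Theorem 2, the optimal worst-case constant is determined only up to a factor of two.

## A Missing Proofs

The proofs use the following additional notation. In the proof of Theorem 1 and its lemmas, "large $n$" means larger than an absolute constant, and all constants in $O(\cdot)$ are absolute.

| Symbol | Meaning |
|---|---|
| $\Lambda$ | $\ln n$ |
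| $\kappa$ | $n/(n-1)$ |
| $d_1$ | $\min\{d,1\}$ |
| $\xi$ | the average of $\eta_2,\dots,\eta_n$ |
| $\rho_0$ | $\xi-x_1/(n-1)$ |
| $h(t)$ | $(1+t_+)^{\beta-1}$ |
| $W_n(t)$ | $\int_{x_1}^{x_n}Q_n(u-t)\,du$, so that $L=W_n(0)\le W_n(\theta)=A$ |

### A.1 Projection-related Results

Dropping the positive parts in the equations for $\rho$ and $\tau$ gives $\rho\ge\rho_0$ and $\tau\ge\bar\eta$. Also, $\sum_j(y_j-\max_i\eta_i)_+\le C$. Therefore
$$\rho_0\le\rho\le\tau\le\max_j\eta_j,\qquad\text{and }\rho=\rho_0\text{ if }N=n-1. \tag{2}$$
The two defining equations agree at every $t\ge y_1$. Hence
$$y_1\le\tau\iff y_1\le\rho,\qquad\text{and in this case }\rho=\tau. \tag{3}$$

Let $I=\{i:y_i\le\tau\}$ be the set of clipped entries. Since $\tau\ge\bar\eta$,
$$C=\sum_{i\notin I}(y_i-\tau)\le\sum_{i\notin I}(x_i+\nu_i)=C-\sum_{i\in I}(x_i+\nu_i).$$
So the numbers $x_i+\nu_i$, $i\in I$, have a non-positive sum. The smallest of them is then non-positive, and so is the sum of the two smallest if $|I|\ge2$. Symmetry and a union bound give
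$$\Pr(|I|\ge1)\le nQ_n(x_1),\qquad \Pr(|I|\ge2)\le n^2\Pr(\nu_1+\nu_2\ge2x_1). \tag{4}$$

Finally, $\pi(y)_i-x_i=\eta_i-\tau+(\tau-y_i)_+$, so
$$\alpha=\mathbb E(\tau-y_1)_+-\mathbb E(\tau-y_n)_+ . \tag{5}$$

### A.2 Auxiliary Lemmas

The following facts are immediate for Laplace noise and follow from the standard Mills ratio bounds for Gaussian noise:
$$\begin{aligned}
&f\le hQ,\qquad |f'|\le h^2Q\ \text{ a.e.},\qquad G(-t)=t+G(t)\le t_++\tfrac12 &&(t\in\mathbb R),\\
&Q(t+s)\le e^{-3s/4}Q(t),\qquad t^{\beta-1}G(t)\le Q(t),\qquad Q(t),G(t)\le\tfrac12e^{-t^\beta/\beta}&&(s,t\ge0).
\end{aligned}\tag{6}$$
In addition, $Q(t)=e^{-(1+o(1))t^\beta/\beta}$ as $t\to\infty$, and $h(t)\le K\sqrt\Lambda$ for $t\le11\ell$. Since all $x_j\ge0$, it follows that
$$|(\ln q)'(t)|\le h(t)\le K\sqrt\Lambda\qquad(t\le11\ell). \tag{7}$$

Because $\nu_1=(\eta_1-\xi)/\kappa$ and $\xi$ is symmetric, $Q_n(t)=\mathbb E\,Q(\kappa t-\xi)\ge\frac12Q(\kappa t)$. A change of variables and the monotonicity of $Q_n$ give
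$$\mathbb E\,W(\rho_0+\kappa t)=\kappa\int_{x_1}^{x_1+d/\kappa}Q_n(u-t)\,du\in\big[W_n(t),\ \kappa W_n(t)\big]. \tag{8}$$

**Lemma 3.** *For all $t$,*
$$0\le W'(t)\le d_1,\qquad W'(t)\le Kh(x_1-t)W(t),\qquad |W''(t)|\le Kh(x_1-t)^2W(t).$$
*Moreover, $A\le e^{Kh(x_1)\theta}L$.*

*Proof.* Put $a=x_1-t$. Then $W'(t)=\int_a^{a+d}f\in[0,d_1]$ and $W''(t)=-\int_a^{a+d}f'$. Let $V$ have density proportional to $Q$ on $[a,a+d]$. By (6),
$$W'(t)/W(t)\le\mathbb E\,h(V),\qquad |W''(t)|/W(t)\le\mathbb E\,h(V)^2,\qquad \Pr(V>a_++s)\le e^{-3s/4}.$$
The derivative bounds follow.

For Gaussian noise, $Q_n(u)=Q(\sqrt\kappa\,u)$ and $\kappa\le2$, so rescaling gives $(\ln W_n)'(t)\le Kh(x_1)$ for $t\ge0$. For Laplace noise, the formula $Q_n(u)=\mathbb E\,Q(\kappa u-\xi)$ gives $Q_n(u-\theta)\le e^{\kappa\theta}Q_n(u)$. Each implies the last claim. ∎

**Lemma 4.** *(a) If $x_1\ge1$, then $\theta\le G(x_1/2)\le\frac12$. (b) If $x_n\ge1$ or $k\ge1$, then $\theta\le2\ell+2$.*

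*Proof.* (a) By (6), the equation $\mu(\theta)=C$ is equivalent to $n\theta=\sum_jG(x_j-\theta)$. Thus $\theta\le G(x_1-\theta)\le(\theta-x_1)_++\frac12$. For $x_1\ge1$ this forces $\theta\le\frac12$, and then $\theta\le G(x_1/2)$.

(b) The function $G$ is decreasing and 1-Lipschitz, so $G(\theta-x_j)\le G(\theta/2)+(x_j-\theta/2)_+$. Summing over $j$ gives
$$\sum_j\min\{x_j,\theta/2\}\le nG(\theta/2). \tag{9}$$
If $\theta>2\ell+2$, the right side is at most $\frac12$. Then $x_n\le\frac12$ and $k\le nQ(\ell)\le\frac12$. ∎

**Lemma 5.** *Let $J\subseteq[n]$, $t\in\mathbb R$ and $S=\sum_{j\in J}(y_j-t)_+$. Then $\operatorname{Var}S\le v\,q(t)$, and for $a>0$,*
$$\Pr(|S-\mathbb ES|\ge a)\le2\exp\Big(-\frac{ca^2}{q(t)+a}\Big).$$
*The same tail bound holds for $\#\{j\in J:y_j>t\}$.*

*Proof.* Fix $j$, and put $p=Q(t-x_j)$ and $X=(y_j-t)_+-(x_j-t)_+$.

For Gaussian noise, the Poincaré inequality $\operatorname{Var}g(\eta_j)\le\mathbb E\,g'(\eta_j)^2$ gives $\operatorname{Var}X\le p$. For Laplace noise, $\mathbb EX^2=2p$ if $t\ge x_j$. If instead $b=x_j-t>0$, then $\mathbb EX^2=2-(1+b)e^{-b}\le2p$. Summing over $j$ proves the variance bound.

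If $t\ge x_j$, then $\Pr(|X|>s)\le pe^{-3s/4}$ by (6). Otherwise $p\ge\frac12$ and $|X|\le|\eta_j|$, so $\Pr(|X|>s)\le2pe^{-3s/4}$. In both cases $\mathbb E|X|^m\le2p\,m!\,(4/3)^m$ for all integers $m\ge2$. The indicator of $y_j>t$ satisfies the same moment bounds. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) now gives both tail bounds. ∎

**Lemma 6.** *Let $n$ be large, $x_1<10\ell$ and $\theta\le2\ell+2$. Let $Z$ be a random variable with $\mathbb EZ^2\le n^2$. Suppose that $|Z-\theta|\le s$ on an event $\mathcal G$, where $s\le\Lambda^{-1/2}$ and $\Pr(\mathcal G^c)\le n^{-300}$. Then $\mathbb E[W(Z);\mathcal G^c]\le W(\theta)/n$, and*
$$\mathbb E\,W(Z)=W(\theta)\Big(1+O\big(\sqrt\Lambda\,|\mathbb EZ-\theta|+\Lambda s^2+1/n\big)\Big).$$
*In particular, under these assumptions on $n$, $x_1$ and $\theta$,*
$$A=W(\theta)\big(1+O(\Lambda^2/n)\big). \tag{10}$$

*Proof.* On $[\theta-s,\theta+s]$, Lemma 3 gives $W'\le K\sqrt\Lambda\,W$. Hence $W\le KW(\theta)$ and $|W''|\le K\Lambda W(\theta)$ on that interval. The remainder
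$$W(Z)-W(\theta)-W'(\theta)(Z-\theta)$$
is therefore $O(\Lambda s^2W(\theta))$ on $\mathcal G$.

Since $0\le W'\le d_1$, both this remainder and $W(Z)-W(\theta)$ are always at most $d_1|Z-\theta|$ in absolute value. By Cauchy–Schwarz, $\mathbb E[d_1|Z-\theta|;\mathcal G^c]\le2d_1n^{-149}$. On the other hand, $W(\theta)\ge d_1Q(10\ell+1)\ge d_1n^{-101}$. This proves the first two claims.

For (10), take $Z=\rho_0+\kappa\theta=\theta+\xi+(\theta-x_1)/(n-1)$. Then $|\mathbb EZ-\theta|=O(\ell/n)$, and Bernstein's inequality for $\xi$ allows $s=K\sqrt{\Lambda/n}$. Conclude with (8). ∎

### A.3 Missing Proofs of Results in the Main Text

#### Proof of Lemma 1

The variable $\rho$ is independent of $\eta_1$. By (3) and the symmetry of the noise,
$$\mathbb E(\tau-y_1)_+=\mathbb E(\rho-y_1)_+=\mathbb E\,G(x_1-\rho).$$
Let $\rho'$ be the threshold, for the total $C$, of the vector $y'=(y_2,\dots,y_{n-1},y_n-d)$, indexed by $2,\dots,n$. Since $y_n-d=x_1+\eta_n$, it has the same law as the threshold of $(y_1,\dots,y_{n-1})$. Leaving out entry $n$ instead of entry $1$ therefore gives
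$$\mathbb E(\tau-y_n)_+=\mathbb E\,G(x_n-\rho').$$

Clearly $\rho'\le\rho$. For $J=\{j\ge2:y_j>\rho\}$,
$$\sum_{j\in J}\Big(y'_j-\rho+\frac dN\Big)\ge C-d+d=C,$$
so $\rho'\ge\rho-d/N$. With $\Delta=\rho-\rho'\in[0,d/N]$, equation (5) becomes
$$\alpha=\mathbb E\int_{x_1}^{x_n+\Delta}Q(u-\rho)\,du .$$
The integral up to $x_n$ equals $W(\rho)$. The rest lies between $0$ and $(d/N)Q(x_n-\rho)\le W(\rho)/N$. Finally, $\mathbb E\,W(\rho)\ge\mathbb E\,W(\rho_0)\ge L$ by (2) and (8). ∎

#### Proof of Lemma 2

The function $t\mapsto(t-y_1)_+-(t-y_n)_+$ is 1-Lipschitz, and its mean at a fixed $t$ is $W(t)$. By (5),
$$|\alpha-W(\theta)|\le\mathbb E|\tau-\theta|\le r+\int_{\theta+r}^\infty\Pr(\tau>t)\,dt+\int_{-\infty}^{\theta-r}\Pr(\tau<t)\,dt .$$
In either integral, the event forces $\sum_j(y_j-t)_+$ to differ from its mean by at least $|\mu(t)-C|$. By Lemma 5 and Chebyshev's inequality, its probability is at most
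$$\frac{v\,q(t)}{(\mu(t)-C)^2}=\frac{d}{dt}\,\frac{v}{\mu(t)-C}.$$
Integrating gives the claim. ∎

#### Proof of Theorem 1

**Reduction to large $n$.** Lemma 1, (3) and (4) give
$$\alpha\le2d\,\mathbb E\,Q(x_1-\rho)=2d\Pr(y_1\le\rho)\le2nd\,Q_n(x_1). \tag{11}$$
Also, $\alpha\le(n+1)G_n(x_1)$ by (1). Marginals of log-concave functions are log-concave (Prékopa, 1973), so the density of $\nu_1$ and the functions $Q_n$ and $G_n$ are log-concave. Hence
$$L\ge G_n(x_1)\big(1-e^{-dQ_n(x_1)/G_n(x_1)}\big)\ge\tfrac12\min\{G_n(x_1),\ dQ_n(x_1)\}.$$
It follows that $L\le\alpha\le4nL$.

If $x_n<1$, then $A\le d\le L/Q_n(1)$. If $x_n\ge1$, then $h(x_1)\theta\le K\ell$, by Lemma 4(a) when $x_1\ge1$ and by Lemma 4(b) otherwise. Lemma 3 then gives $A\le e^{K\ell}L$.

Since $A\ge L$, both $\alpha/A$ and $A/\alpha$ are bounded by a function of $n$ alone. Since $k\le n$, this proves both assertions for $n$ below any fixed bound. For large $n$, the second assertion implies the first. It remains to prove the second assertion for large $n$, and four cases cover all datasets.

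**Case 1: $x_1\ge10\ell$.** Put $w=x_1^\beta/\beta\ge10\Lambda$. By Lemma 4(a), $h(x_1)\theta\le h(x_1)e^{-w/4}\le1/n$. Lemma 3 gives $A=(1+O(1/n))L$.

By Lemma 1, (2) and (8),
$$L\le\alpha\le\kappa^2L+2R,\qquad R=\mathbb E[W(\rho);N<n-1].$$
For fixed $t$, $W(t)=\mathbb E\min\{d,(t-y_1)_+\}$. By independence,
$$R=\mathbb E\big[\min\{d,(\rho-y_1)_+\};\,N<n-1\big].$$
When $N<n-1$ and $y_1<\rho$, (3) shows that $|I|\ge2$. By (2), the integrand is at most $d_1(1+2\max_j|\eta_j|)$. Hölder's inequality gives $R\le Knd_1\Pr(|I|\ge2)^{0.9}$.

Next, $\Pr(\nu_1+\nu_2\ge2x_1)\le Ke^{-1.8w}$. For Gaussian noise, this holds because $\nu_1+\nu_2$ has variance at most $2$. For Laplace noise, it follows from
$$\mathbb E\,e^{0.9(\nu_1+\nu_2)}\le(0.19)^{-2}(1-4/n^2)^{-n}\le K.$$
By (4), $R\le Kn^3d_1e^{-1.62w}$. For large $n$,
$$L\ge d_1Q_n(x_1+1)\ge\tfrac12d_1Q(\kappa(x_1+1))\ge d_1e^{-1.2w}.$$
Thus $R/L\le Kn^3e^{-0.42w}\le K/n$, and $\alpha/A=1+O(1/n)$.

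**Case 2: $x_1<10\ell$ and $k\ge\Lambda^3$.** Here the claimed error is $O(\Lambda^2/k)$. Lemma 4(b) gives $\theta\le2\ell+2$. Let $s=M\sqrt{\Lambda/k}\le M/\Lambda$, where the absolute constant $M\ge1$ is chosen below. By (7),
$$q(t)=k\big(1+O(\sqrt\Lambda\,s)\big)\qquad(|t-\theta|\le s).$$
Define
$$X=\sum_{j\ge2}(y_j-\theta)_+-C,\qquad N(t)=\#\{j\ge2:y_j>t\}.$$
Then $\mathbb EX=-G(\theta-x_1)=O(\ell)$ and $|\mathbb EN(t)-q(t)|\le1$. Both are negligible compared with $ks\ge\Lambda^2$.

Let $\mathcal G$ be the event that $|X|\le ks/4$ and $|N(\theta\pm s)-q(\theta\pm s)|\le ks$ for both signs. For large $n$, Lemma 5 gives $\Pr(\mathcal G^c)\le6e^{-cks^2}=6n^{-cM^2}$, with $c$ independent of $M$. Fix $M$ so that this is at most $n^{-300}$.

On $\mathcal G$, monotonicity gives $N(t)=k(1+O(\sqrt\Lambda\,s))\ge k/2$ whenever $|t-\theta|\le s$. The function $t\mapsto\sum_{j\ge2}(y_j-t)_+-C$ has slope $-N(t)$, equals $X$ at $\theta$, and vanishes at $\rho$. Consequently, on $\mathcal G$,
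$$|\rho-\theta|\le s,\qquad N\ge k/2,\qquad \rho-\theta=X/k+O(\sqrt\Lambda\,s^2).$$

By (2) and Lemma 5, $\mathbb E\rho^2$ and $\mathbb EX^2$ are $O(n)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(1/n)$ to the means of $\rho-\theta$ and $X/k$. Hence
$$|\mathbb E\rho-\theta|=O\big(\ell/k+\sqrt\Lambda\,s^2\big)=O(\Lambda^{3/2}/k).$$
Lemma 6 with $Z=\rho$ now yields
$$\mathbb E\,W(\rho)=W(\theta)\big(1+O(\Lambda^2/k)\big),\qquad \mathbb E\frac{W(\rho)}N\le\frac2k\,\mathbb E\,W(\rho)+\frac{W(\theta)}n .$$
Lemma 1 and (10) give $\alpha/A=1+O(\Lambda^2/k)$.

In the two remaining cases $k<\Lambda^3$, and the claimed error is $O(1/\Lambda)$. Since $nQ(\theta)\le k$, one has $\theta\ge0.9\ell$ for large $n$. Lemma 4(a) then gives $x_1<1$.

**Case 3: $k<\Lambda^3$ and $x_n\le\ell/2$.** By Chebyshev's inequality and $\ell^2\ge\Lambda$,
$$d\ge A\ge d\,Q_n(-0.4\ell)\ge d(1-K/\Lambda).$$
Let $t=0.7\ell$, so that $q(t)\ge nQ(t)\ge n^{1/4}$. By (7),
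$$\mu(t)-C\ge\int_t^{t+\Lambda^{-1/2}}q(u)\,du\ge \frac{c\,q(t)}{\sqrt\Lambda}.$$
Omitting entry $1$ lowers the mean $\mu(t)$ by $G(t-x_1)\le\frac12$. Lemma 5 and Chebyshev's inequality therefore give
$$\Pr(\rho\le t)=\Pr\Big(\sum_{j\ge2}(y_j-t)_+\le C\Big)\le \frac{K\Lambda}{q(t)}\le K\Lambda n^{-1/4}.$$
By (1) and Lemma 1,
$$d\ge\alpha\ge\Pr(\rho>t)\,d\,Q(-0.2\ell)\ge d(1-K/\Lambda).$$
Thus $\alpha/A=1+O(1/\Lambda)$.

**Case 4: $k<\Lambda^3$ and $x_n>\ell/2$.** Lemma 4(b) gives $\theta\le2\ell+2$. Also,
$$W(\theta)\ge\int_1^{\ell/2}Q(u-\theta)\,du\ge\ell/5 .$$
The numbers $G(\theta-x_j)-x_j$ sum to zero. By (6), each one with $x_j>\ell/2$ is at most $\frac12-\min\{x_j,\theta\}\le(1-\ell)/2$, and there is at least one such $j$. Hence
$$\sum_{j:\,x_j\le\ell/2}G(\theta-x_j)\ge(\ell-1)/2 .$$
For these indices, $\theta-x_j\ge0.4\ell$. Applying (6) again gives $k\ge(0.4\ell)^{\beta-1}(\ell-1)/2\ge c\Lambda$.

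Take $r=\Lambda^{-1/2}$ in Lemma 2. By (7), both denominators are at least $ckr\ge c\sqrt\Lambda$. Therefore
$$|\alpha-W(\theta)|\le K/\sqrt\Lambda\le KW(\theta)/\Lambda .$$
Together with (10), this gives $\alpha/A=1+O(1/\Lambda)$. ∎

#### Proof of Theorem 2

(a) By (1), $\alpha\le d\le C$. By (5), (2) and (6),
$$\alpha\le\mathbb E(\tau-y_1)_+\le\mathbb E\big(\max_j\eta_j-\eta_1\big)\le\ell+nG(\ell)\le\ell+\tfrac12 .$$

(b) Put $a=\alpha^*(\phi)$, $p=1-\gamma$ and $b=\min\{C,p\ell\}$. It suffices to rule out $a<p^2b$ for large $n$, so assume this inequality. The biases of $\phi$ sum to zero. Each therefore has absolute value at most $a$, on every dataset.

Fix an integer $1\le m\le n/2$. Let $x^0$ have its first $m$ entries equal to $C/m$ and its other entries equal to $0$. The expected outputs of the empty cells sum to at most $ma$. Hence some $i>m$ satisfies
$$\mathbb E_0\phi_i\le\frac{ma}{n-m}\le\frac{2mb}n .$$
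For $0\le t\le b$, obtain $x^t\in\mathcal K$ by raising entry $i$ to $t$ and lowering each of the first $m$ entries by $t/m$. Write $f_t$ and $\mathbb E_t$ for the density of $y$ and the expectation under $x^t$. Then
$$t-a\le\mathbb E_t\phi_i\le2b .$$

*Gaussian noise.* Take $m=\lceil1/\gamma\rceil$. Then
$$D:=\tfrac12\|x^b-x^0\|_2^2\le\tfrac12(1+\gamma)b^2\le p\ln n.$$
Completing the square gives $f_{pb}=f_0^{\gamma}f_b^{\,p}\,e^{p\gamma D}$. By Hölder's inequality,
$$p\gamma b<pb-a\le\mathbb E_{pb}\phi_i\le\Big(\frac{2mb}n\Big)^{\gamma}(2b)^pn^{p\gamma}=2b\,m^\gamma n^{-\gamma^2}.$$
This is false once $n$ is large in terms of $\gamma$.

*Laplace noise.* Take $m=\lceil n^{\gamma/2}\rceil$. Then $\ln(f_b/f_0)\le b+Y$, where $Y$ is the log-likelihood ratio of the first $m$ entries. Under $x^b$, it is a sum of $m$ independent terms in $[-b/m,b/m]$, each with mean $e^{-b/m}-1+b/m\le b^2/(2m^2)$. So $\mathbb E_bY\le1$ for large $n$, and Hoeffding's inequality bounds the probability of $Y>2$ by $e^{-m/(2b^2)}$. Since $0\le\phi_i\le C$,
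$$\gamma\le\frac{\mathbb E_b\phi_i}{b}\le e^{b+2}\,\frac{2m}n+\frac Cb\,e^{-m/(2b^2)} .$$
Here $e^b\le n^{1-\gamma}$, $b\le\ln n$ and $C/b\le\max\{1,C\}\le\exp(n^{\gamma/4})$. The right side tends to zero uniformly in $C$, a contradiction.

For an unrestricted total, repeat the construction with $b=\min\{C,p\ell/2\}$ and $m=1$. Then $f_b/f_0\le e^{2b}\le n^{1-\gamma}$ everywhere. This gives $\gamma b\le\mathbb E_b\phi_i\le2bn^{-\gamma}$, again a contradiction for large $n$. ∎

#### Verification of Examples 1–3

*Example 1.* One has $G_n(0)=\frac12\mathbb E|\nu_1|\le1$, and Jensen's inequality gives $G_n(0)\ge G(0)/\kappa$. Hence $L\le1$ and $U\ge cn$. The threshold equation reads $(n-1)G(\theta)=\theta-G(n-\theta)$. By Lemma 4(b), $\theta\le2\ell+2$, so $G(n-\theta)\to0$. Since $G(t)=e^{-(1+o(1))t^\beta/\beta}$, the equation gives $\theta=(1+o(1))\ell$. Finally, $A=\theta+O(1)$, and Theorem 1 applies.

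*Example 2.* Here $U=d$, while (11) gives $\alpha/d\le2nQ_n(x_1)\to0$.

*Example 3.* By Lemma 4(a), $h(x_1)\theta\to0$. Hence $k\to n$, and Lemma 3 gives $A\le(1+o(1))G_n(x_1)$. By Lemma 1, (2) and (8),
$$\alpha\ge\kappa\big(G_n(x_1)-G_n(x_1+d/\kappa)\big).$$
Log-concavity gives $G_n(x_1+d/\kappa)/G_n(x_1)\le G_n(d/\kappa)/G_n(0)\to0$. Therefore $\liminf\alpha/A\ge\kappa$. ∎
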